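# Instance-Averaging Algorithms Learn Every Concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance-averaging algorithm saves each instance that it misclassifies and merges every other instance into the nearest stored prototype. An average can lie outside the concept that it represents, and it can abandon a region that was already learned. We show that these algorithms nevertheless converge. For every measurable concept and every distribution on $\mathbb R^d$, the fraction of instances that are misclassified tends to zero almost surely. Under noise, the limiting fraction is small whenever the Bayes error is small, uniformly over distributions. Running means learn planar concepts of bounded boundary length at a polynomial rate under bounded densities. Averaging does have a cost, which we determine sharply for thresholds on the line. The worst-case expected storage after $n$ instances is $(1+o(1))\sqrt{8n}$, whereas discarding the correctly classified instances gives at most $2\log_2 n+4$.

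**Keywords.** Instance averaging, prototypes, incremental learning, consistency, storage requirements, patience sorting

## 1. Introduction

The IB2 algorithm of Aha, Kibler, and Albert (1991) classifies each instance by its nearest stored neighbor and keeps it only if the prediction was wrong. Bradshaw's (1987) *Disjunctive Spanning* algorithm (DS) also uses the correct predictions: it averages each such instance into the prototype that classified it.

In their Section 4.4, Aha et al. set DS aside. They report that it resists analysis even for convex concepts, and they judge IB2 safer because an average may carry the wrong label for its location. We ask whether averaging really is unsafe. *Is there a concept that the nearest neighbor rule learns and that instance averaging does not?*

For randomly drawn instances in Euclidean space, with performance measured by the long-run rate of mistakes, the answer is no. However, averaging can multiply the number of mistakes by nearly $\sqrt n$, even on concepts for which every average is correctly labeled.

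### 1.1. History and related work

The convergence of the nearest neighbor rule is due to Cover and Hart (1967). Stone (1977) and Devroye (1981) removed the conditions on the distribution. Kulkarni and Posner (1995) used packing arguments to treat arbitrary sequences, and Albert and Aha (1991) gave pac-learning analyses. IB2 is a one-pass form of Hart's (1968) condensed rule.

The closest analysis to ours is that of Dasgupta and So (2024). They prove that the nearest neighbor rule has a vanishing mistake rate on all measurable concepts, for a broad class of dependent processes. Like them, and like Stone, we replace the concept by a simpler one and bound the influence of the exceptions. In these analyses, stored points never move. The same is true of the prototypes of Györfi and Weiss (2021).

Moving prototypes have been analyzed in clustering (MacQueen, 1967; Dasgupta, Mahajan, & So, 2022). Those convergence theorems concern the quantization error of a fixed number of centers under a density. Here the number of centers grows without bound and is controlled by the labels.

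Instance averaging itself was studied by Bradshaw (1987), Kibler and Aha (1989), and Aha and Kibler (1989). We know of no earlier general convergence theorem or storage bound for it.

### 1.2. Outline of this article

Section 2 describes the algorithms, identifies a quantity that averaging cannot decrease, and derives a polynomial learning rate. Section 3 proves the main theorem, which covers all distributions. Section 4 determines the worst-case storage for thresholds, and Section 5 discusses limitations.

## 2. Instance averaging

### 2.1. Learning task

The instances $(X_t,Y_t)$ are independent and identically distributed, with $X_t\in\mathbb R^d$ and $Y_t$ in a finite set of labels. Distances are Euclidean. The *Bayes error* $R^*$ is the least value of $\Pr(Y\ne c(X))$ over measurable functions $c$. The noise-free case is $R^*=0$.

### 2.2. Description of the algorithms

A *prototype* has a position, a label, and a set of *members*, whose number is its *weight*. Members are needed only in the analysis. We use the same letter for a prototype and its position. Table 1 defines an algorithm for each fixed sequence of *gains* $\eta_2,\eta_3,\ldots\in(0,1]$. DS uses $\eta_w=1/w$, which places each prototype at the mean of its members.

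*Table 1.* Step $t$ of an instance-averaging algorithm.

> 1. The *winner* $p$ is the prototype nearest to $X_t$. Ties go to the most recently created prototype.
> 2. **If** there is no prototype, or the label of $p$ is not $Y_t$, **then** record a mistake and create a prototype at $X_t$ with label $Y_t$ and sole member $X_t$.
> 3. **Otherwise** make $X_t$ a member of $p$. If its weight is now $w$, move it to $p+\eta_w(X_t-p)$.

The *radius* $r_t$ of step $t$ is the distance from $X_t$ to the winner before any move, with $r_1=\infty$. The step *belongs* to the prototype that receives $X_t$ as a member. A prototype always lies in the convex hull of its members.

Let $M_n$ be the number of mistakes in $n$ steps. This is also the number of prototypes. Moreover, $\mathbb E M_n/n$ is the expected error of the classifier held before a step chosen uniformly from $1,\ldots,n$.

### 2.3. Separation lemmas

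A winner moves into a ball that contains no other prototype. This limits how quickly prototypes can crowd together.

**Lemma 1.** *Suppose that a step of radius $r$ and gain $\eta$ moves $p$ to $p'$. Then every other prototype $q$ satisfies*
$$|p'-q|^2\ge(1-\eta)|p-q|^2+\eta^2r^2 .$$
*In particular, $|p'-q|\ge\eta r$ and $|p'-q|\ge|p-q|/2$.*

*Proof.* If $x$ is the instance, then
$$|p'-q|^2=(1-\eta)|p-q|^2+\eta|x-q|^2-\eta(1-\eta)r^2,$$
and $|x-q|\ge r$. The last claim follows from $|p-q|\le\eta r+|p'-q|\le2|p'-q|$. ∎

**Definition.** If a prototype $p$ of DS has weight $w_p$ and steps $t_1<\dots<t_{w_p}$, its *energy* is $e(p)=\sum_i r_{t_i}^2/i$.

Below, $C_d$ denotes constants that depend only on $d$.

**Lemma 2.** *For DS, on any sequence of instances:*

*(a) If $q$ was created after $p$, then $w_pw_q|p-q|^2\ge e(q)$.*

*(b) Each prototype $p$ is within $\sqrt{e(p)}$ of one of its members.*

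*(c) If the instances lie in $[0,1]^d$ and $0<\gamma\le1$, then after $n$ steps at most $C_d\,n\,(n\gamma^d)^{-1/(d+1)}$ prototypes have energy at least $\gamma^2$.*

*Proof.* (a) The inequality holds when $q$ is created. If $p$ moves and its weight becomes $w$, Lemma 1 gives
$$w|p'-q|^2\ge(w-1)|p-q|^2+r^2/w,$$
and likewise if $q$ moves. So the left side of (a) gains at least $r^2/w$, and the right side gains at most this.

(b) For $i\ge2$, the $i$th step of $p$ adds $(i-1)r_{t_i}^2/i$ to the sum of squared distances from the members to their mean. The mean squared distance is therefore at most $e(p)$.

(c) Suppose there are $k\ge1$ such prototypes. At least $k/2$ of them have weight at most $2n/k$. By (a), these are pairwise at least $\gamma k/(2n)$ apart. Comparing volumes gives $k\le C_d(n/(\gamma k))^d$, and we solve for $k$. ∎

### 2.4. A polynomial learning rate

**Theorem 1.** *Let $X$ have a density bounded by $B$ on $[0,1]^d$, and let $0<\gamma\le1$. Suppose there are measurable sets $K_y$, one for each label and pairwise at distance at least $\gamma$, with $\Pr(X\notin K_Y)\le\nu$. Then DS satisfies*
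$$\frac{\mathbb E M_n}{n}\le C_d\,(B\xi)^{1/(d+2)},\qquad\text{where }\ \xi=\nu+(n\gamma^d)^{-1/(d+1)} .$$

*Proof.* Call an instance *regular* if $X_t\in K_{Y_t}$. Call a prototype *bad* once it has an irregular member or energy at least $\gamma^2/4$, and *good* until then. By Lemma 2(c), the expected number of bad prototypes at any time up to $n$ is at most $C_dn\xi$.

A good prototype was created from a regular instance, at a step of radius less than $\gamma/2$. The winner of that step was bad. Otherwise, Lemma 2(b) would give two regular instances with different labels at distance less than $\gamma$.

It remains to count mistakes with bad winners. Fix $0<\rho\le1$ and put $x=n\rho^d$. Mistakes of radius at least $\rho$ create prototypes of energy at least $\rho^2$, so there are at most $C_dnx^{-1/(d+1)}$ of them. The probability that $X_t$ falls within $\rho$ of a bad prototype is at most $B(2\rho)^d\,C_dn\xi$. Hence
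$$\mathbb E M_n/n\le C_d\left(\xi+x^{-1/(d+1)}+B\xi x\right).$$
We have $B\ge1$ and may assume $B\xi\le1$. Take $x=(B\xi)^{-(d+1)/(d+2)}$. This is at most $n$, as required, because $\xi\ge n^{-1/(d+1)}$. ∎

This covers the class for which Aha et al. (1991, Theorem 2) analyzed IB1, the algorithm that saves every instance.

**Corollary 1.** *Let a noise-free concept in the unit square be bounded by finitely many simple closed curves of total length at most $L$, so that membership off the curves depends only on which curves enclose a point. If the density is at most $B$, then DS satisfies*
$$\mathbb E M_n/n\le C_2\,[B(1+BL)]^{1/4}\,n^{-1/20}.$$

*Proof.* Put $\gamma=n^{-1/5}$. For each curve of length $l\ge\gamma$, remove its $\gamma$-neighborhood, which is covered by at most $2l/\gamma$ discs of radius $2\gamma$. For each shorter curve, remove its convex hull, of area at most $\pi l\gamma$. The total area removed is at most $8\pi L\gamma$. Two remaining points at distance less than $\gamma$ are enclosed by the same curves. So Theorem 1 applies with $\nu=8\pi BL\gamma$. ∎

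By Markov's inequality, stopping at a uniformly random step gives error at most $\epsilon$ with confidence $1-\delta$, for an $n$ that is polynomial in $1/\epsilon$, $1/\delta$, $B$, and $L$.

## 3. Learning under arbitrary distributions

### 3.1. Convergence theorem

**Theorem 2.** *Fix $d$ and any sequence of gains in $(0,1]$. For every $\epsilon>0$ there is a $\delta>0$ such that every distribution with $R^*\le\delta$ satisfies*
$$\limsup_{n\to\infty}M_n/n\le\epsilon\quad\text{almost surely.}$$
*In particular, $M_n/n\to0$ almost surely for every noise-free measurable concept and every distribution on $\mathbb R^d$.*

The proof of Theorem 1 used volume to show that a few bad prototypes rarely win. Without a density, we instead compare each radius with the distance to an independent reference sample. A few prototypes can win often only if the prototypes created near them keep moving away. Most of those soon come to rest, and a resting prototype obstructs later steps. We show that many such events would force long decreasing subsequences in the data, which random data do not contain.

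We use the following published result. If $\ell_k$ is the length of the longest decreasing subsequence of a uniformly random permutation of $k$ items, then
$$\mathbb E\ell_k\le2\sqrt k\qquad\text{and}\qquad\mathbb E\ell_k/\sqrt k\to2\tag{1}$$
(Logan & Shepp, 1977; Vershik & Kerov, 1977; Pilpel, 1990). Breaking ties at random shows that the upper bound also holds for strictly decreasing subsequences of any $k$ independent, identically distributed real variables.

### 3.2. Obstruction lemma

This subsection is deterministic. Fix $n$, integers $W\ge2$ and $T\ge1$, and a finite nonempty set $S\subset\mathbb R^d$. Put $\eta=\min(\eta_2,\ldots,\eta_W)$. The letter $C$ denotes constants that depend only on $d$, $W$, and $\eta$.

Let $s(x)$ be the point of $S$ nearest to $x$, with ties broken by a fixed order, and let $a(x)=|x-s(x)|$. Divide the steps $1,\ldots,n$ into $\lceil n/T\rceil$ *blocks* of at most $T$ consecutive steps.

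**Definition.** For a block $I$ and $s\in S$, list in time order the values $a(X_t)$ with $t\in I$ and $s(X_t)=s$. Let $D_s(I)$ be the length of the longest strictly decreasing subsequence of this list.

**Definition.** Step $t$ is *wide* if $r_t\ge a(X_t)$. A prototype *pauses* if, for some $1\le j\le W$, its first $j$ steps $t_1<\dots<t_j\le n$ are wide and no step in $(t_j,\min(t_j+T,n)]$ belongs to it.

**Lemma 3.** *Let $c$ be any labeling of $\mathbb R^d$, and let $N$ be the number of $t\le n$ with $Y_t\ne c(X_t)$. The number of prototypes that pause is at most*
$$2N+C\sum_I\sum_{s\in S}\bigl(1+D_s(I)\bigr).$$

*Proof.* For each prototype that pauses, fix $t_1,\ldots,t_j$ as in the definition. Put $b_1=a(X_{t_1})$ and $b_i=r_{t_i}$ for $2\le i\le j$.

*Prototypes with every $b_i=0$.* Such a prototype is created at a point $s\in S$ and stays there until the end of that block. At most $N$ of them have a label different from the value of $c$ at their position.

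Suppose that two with label $c(s)$ are created at $s$, at steps $t<u$ of one block. The winner of step $u$ is at $s$ and has another label. By the tie rule, it was created after step $t$. By Lemma 1, no move of positive radius could have taken it to the occupied point $s$. It was therefore created at $s$ between $t$ and $u$, from an instance counted by $N$. In total, this case accounts for at most $2N+\sum_I|S|$ prototypes.

*Pivots.* Put $\Lambda=2W/\eta$. For each remaining prototype, choose $i$ to maximize $\Lambda^ib_i$. Call $t=t_i$ its *pivot*, and write $\rho_t=b_i>0$. Different prototypes have different pivots, and
$$a(X_t)\le\rho_t\le r_t .$$

Just after step $t$, the prototype is within $(1-\eta)\rho_t$ of $X_t$. Its later moves in the same block are among $t_{i+1},\ldots,t_j$, and their total length is at most $W\rho_t/\Lambda=\eta\rho_t/2$. Thus any two pivots $t<u$ in one block satisfy
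$$\rho_u\le r_u\le|X_u-X_t|+(1-\eta/2)\rho_t .\tag{2}$$

If $i\ge2$, then $b_l\le\Lambda^W\rho_t$ for all $l<i$. Hence all earlier members, and all earlier positions, of the prototype lie within $H\rho_t$ of $X_t$, where $H=1+W\Lambda^W$. Its position just before step $t$ is a convex combination of those members and is at distance $\rho_t$ from $X_t$. So we can choose an earlier member $y_t$, the *witness*, with
$$\rho_t\le|y_t-X_t|\le H\rho_t .\tag{3}$$

Put $A=16/\eta$ and fix a block $I$. We count its pivots in three cases.

*Case 1: $\rho_t\le A\,a(X_t)$.* Write $a_t=a(X_t)>0$. Put $\theta_t=(X_t-s(X_t))/a_t$ and $\kappa_t=\rho_t/a_t\in[1,A]$. Divide the pivots with $s(X_t)=s$ into at most $C$ groups, within which $\theta_t$ and $\kappa_t$ each vary by at most $\eta/8$.

Suppose that $t<u$ are in one group and $a_u\ge a_t$. Then $|X_u-X_t|\le a_u-a_t+\eta a_t/8$, so (2) gives
$$(\kappa_u-1)a_t\le(\kappa_u-1)a_u\le\bigl(\eta/8-1+(1-\eta/2)\kappa_t\bigr)a_t .$$
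This implies $\kappa_u\le\kappa_t-3\eta/8$, a contradiction. So $a_t$ strictly decreases along each group, and this case has at most $C\sum_sD_s(I)$ pivots.

In the other two cases, $a(X_t)<\rho_t/A$. The pivot is then not a first step, so it has a witness. Put $\sigma_t=s(y_t)$ and $\Delta_t=|\sigma_t-s(X_t)|$. By (3),
$$a(y_t)\le|y_t-s(X_t)|\le(H+1)\rho_t,\qquad\Delta_t\le2(H+1)\rho_t .\tag{4}$$

*Case 2: $\Delta_t\ge\rho_t/A$.* List $S$ so that each point is a farthest one from its predecessors, as in Gonzalez (1985). Let $g(s)$ be the distance from $s$ to the set of its predecessors, taken to be infinite for the first point. The points with $g(s)>\Delta_t/3$ form an initial segment of the list, and every point of $S$ is within $\Delta_t/3$ of this segment.

The points of the segment nearest to $\sigma_t$ and to $s(X_t)$ are therefore distinct and at most $5\Delta_t/3$ apart. Charge $t$ to the later of them, $s^*$. Then
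$$\Delta_t/3<g(s^*)\le5\Delta_t/3,\qquad|X_t-s^*|\le\rho_t+4\Delta_t/3 .$$
By (4) and the case hypothesis, $g(s^*)/C\le\rho_t\le Cg(s^*)$ and $|X_t-s^*|\le Cg(s^*)$.

The pairs $(X_t,\rho_t)$ charged to $s^*$ thus lie in a ball of radius $Cg(s^*)$ in $\mathbb R^{d+1}$. By (2), any two of them, with $t<u$, satisfy
$$|X_u-X_t|+|\rho_u-\rho_t|\ge\eta\rho_t/2\ge g(s^*)/C .$$
Comparing volumes shows that $s^*$ is charged at most $C$ times. So this case has at most $C|S|$ pivots.

*Case 3: $\Delta_t<\rho_t/A$.* Consider these pivots with $\sigma_t$ equal to a fixed $\sigma$. Each has $|X_t-\sigma|\le\eta\rho_t/8$. For two of them, $t<u$, inequality (2) gives
$$\rho_u\le\frac{1-3\eta/8}{1-\eta/8}\,\rho_t\le(1-\eta/4)\rho_t .$$
Keep every $C$th pivot, with $C$ so large that consecutive kept pivots $t<u$ satisfy $(H+1)\rho_u\le\rho_t/4$.

Before step $u$, every position of the prototype with pivot $u$ was at distance at most
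$$H\rho_u+\rho_u/8+\rho_t/8<\rho_t=r_t$$
from $X_t$. No prototype was that close when $X_t$ arrived. So this prototype was created after step $t$, and its witness arrived between steps $t$ and $u$. By (3) and (4),
$$a(y_u)\le\rho_t/4<7\rho_t/8\le|y_t-\sigma|=a(y_t).$$
The witnesses of the kept pivots, except possibly the first, thus arrive within $I$ with strictly decreasing values of $a$. This case has at most $C\sum_\sigma(1+D_\sigma(I))$ pivots.

Summing over cases and blocks proves the lemma. ∎

### 3.3. Proof of the convergence theorem

We need one form of Stone's (1977) cone argument.

**Lemma 4.** *Let $S$ consist of $m$ independent copies of $X$, independent of $X$. For each fixed $z$,*
$$\Pr\bigl(|X-z|<\operatorname{dist}(X,S)\bigr)\le C_d/m .$$

*Proof.* Partition space into $C_d$ cones with apex $z$ and angular diameter at most $60^\circ$. If $X'$ is in the same cone as $X$ and $|X'-z|\le|X-z|$, then $|X-X'|\le|X-z|$. So the event requires $X$ to be strictly nearer to $z$ than every other draw in its cone. At most $C_d$ of the $m+1$ draws have this property, and the draws are exchangeable. ∎

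*Proof of Theorem 2.* Assume $\epsilon<1$ and put $W=\lceil2/\epsilon\rceil$. Let $\lambda\ge2$ be an integer to be chosen at the end. Put
$$\beta=\tfrac12\lambda^{-3W},\qquad\delta=\beta/5,\qquad k=\lceil\beta n\rceil,\qquad T_h=k\lambda^{3h}\quad(0\le h\le W).$$
For large $n$ we have $T_W\le n$, and hence $k\le n/\lambda$.

*Few prototypes are bad.* Let $c$ be a Bayes classifier. Choose compact sets $K_y\subseteq c^{-1}(y)$ whose union has probability at least $1-\delta$. They are pairwise at distance at least some $\gamma>0$. An instance is again *regular* if $X_t\in K_{Y_t}$, which fails with probability at most $2\delta$.

Put $V=\lceil1/\delta\rceil$. A prototype is *good* until one of the following happens, and *bad* afterward:

1. It receives an irregular member.
2. Its weight exceeds $V$.
3. It has a step, possibly its first, of radius at least $\gamma/V$.

At time $n$, at most $n/V$ prototypes are bad for the second reason. Consider two that are bad only for the third, and choose one such step for each. Just after the later of these steps, they are at least $\eta'\gamma/V$ apart, where $\eta'=\min(\eta_2,\ldots,\eta_V)$. At most $2V$ moves follow. By Lemma 1, they end at least $4^{-V}\eta'\gamma/V$ apart. All such prototypes lie in the convex hull of $\bigcup_yK_y$, so their number is bounded independently of $n$.

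Define $N$ as in Lemma 3, using the Bayes classifier $c$. By the strong law, almost surely for all large $n$, there are at most $k$ bad prototypes and $N\le k$. Consider such an $n$.

A good prototype is within $(V-1)\gamma/V$ of its first member. It is therefore at least $\gamma/V$ from any regular instance with another label. Consequently, every good prototype was created at a step whose winner was bad.

*Choosing a time scale.* At most $n/W$ prototypes have weight above $W$ at time $n$. Take a good prototype of weight at most $W$. There are at most $W-1$ gaps between its consecutive steps. Assign it an index $h\in\{1,\ldots,W\}$ for which no gap has length in $(T_{h-1},T_h]$.

Let $t_1,\ldots,t_j$ be its steps before the first gap longer than $T_{h-1}$, or all its steps if there is no such gap. No step in $(t_j,\min(t_j+T_h,n)]$ belongs to it.

Fix $h$. Let $Z_t$ contain the positions, just before step $t$, of

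- the $k$ oldest bad prototypes, or all of them if there are fewer, and
- the prototypes to which the preceding $T_{h-1}$ steps belong.

The set $Z_t$ is determined by the past and has at most $2T_{h-1}$ points. For a prototype of index $h$, the winner at each $t_i$ lies in $Z_{t_i}$. So for any $S$, either the prototype pauses, with $T=T_h$, or one of its steps satisfies $\operatorname{dist}(X_t,Z_t)<\operatorname{dist}(X_t,S)$.

*Averaging over the reference sample.* Let $S$ consist of $m=\lambda T_{h-1}=T_h/\lambda^2$ copies of $X$, independent of each other and of the data. Apply Lemma 3 and average over $S$ alone. The number of prototypes of index $h$ is at most $2k+\Phi_h+C\Psi_h$, where
$$\Phi_h=\sum_{t\le n}{\Pr}_S\bigl(\operatorname{dist}(X_t,Z_t)<\operatorname{dist}(X_t,S)\bigr),\qquad\Psi_h=\mathbb E_S\sum_I\sum_{s\in S}\bigl(1+D_s(I)\bigr).$$

Each term of $\Phi_h$ lies in $[0,1]$. By Lemma 4, its expectation given the past is at most $2C_d/\lambda$. The Azuma–Hoeffding inequality gives $\Phi_h\le(2C_d+1)n/\lambda$, except with probability at most $e^{-2n/\lambda^2}$.

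Given $S$ and all the points $s(X_t)$, the values $a(X_t)$ with $s(X_t)=s$ are independent and identically distributed. So (1) and the Cauchy–Schwarz inequality give
$$\mathbb E\Psi_h\le\frac{2n}{T_h}\left(m+2\sqrt{mT_h}\right)\le\frac{6n}{\lambda}.$$
Changing one instance changes $\Psi_h$ by at most 1. The bounded differences inequality (McDiarmid, 1989) gives $\Psi_h\le7n/\lambda$, except with probability at most $e^{-2n/\lambda^2}$.

These failure probabilities are summable over $n$. Adding the counts for $h=1,\ldots,W$, we find that almost surely, for all large $n$,
$$M_n\le n/W+Cn/\lambda .$$
Here $C$ depends on neither $\lambda$ nor the distribution. Choosing $\lambda\ge2C/\epsilon$ completes the proof. ∎

### 3.4. Consequences of the analysis

1. Mislabeled averages may form and persist, but on noise-free data they cause only a vanishing rate of mistakes.
2. Convergence does not require running means. Theorem 2 also covers moving the winner halfway to the instance, or replacing it by the instance.
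3. Suppose the classes lie in $[0,1]^d$ and their convex hulls are at least $\gamma$ apart, with $0<\gamma\le1$. Every mistake then has radius at least $\gamma$. By Lemma 2(c), DS makes at most $C_d(n/\gamma)^{d/(d+1)}$ mistakes on any sequence, random or not.
4. The tie rule matters. Let $\pm1$ be positive and $0,\pm\frac12$ negative, each with positive probability. The opening $-1,1,\frac12,-\frac12,1,-1$ leaves a positive prototype at $0$ and correct prototypes at the other four points. If ties went to the oldest prototype, $0$ would be misclassified forever.

## 4. Storage requirements

A *threshold concept* labels $x\in\mathbb R$ positive exactly when $x>\theta$. Both classes are convex, so every average is correctly labeled. Averaging can still be costly, because it draws prototypes away from the boundary. In the worst case, DS imitates *patience sorting*, the card game that divides a sequence into monotone piles (Aldous & Diaconis, 1999).

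**Theorem 3.** *For every threshold concept and every distribution on the line, DS satisfies $\mathbb E M_n\le\sqrt{8n}$. The supremum of $\mathbb E M_n$ over distributions is $(1-o(1))\sqrt{8n}$. On the same problems, IB2 saves at most $2\log_2n+4$ instances in expectation.*

*Proof. Upper bound for DS.* Let the positive prototypes be $p_1>\dots>p_k$. We claim that, for each $j$, the positive instances seen so far contain a strictly decreasing subsequence of length $j$ whose last term is at least $p_j$.

A misclassified positive instance lies below every positive prototype. It therefore extends the subsequence for $k$ to one for $k+1$. An instance $x$ that joins $p_j$ lies strictly between $p_{j+1}$ and $p_{j-1}$, where these exist, so the order of the prototypes is preserved. If $x\le p_j$, the old subsequence for $j$ still serves. If $x>p_j$, append $x$ to the subsequence for $j-1$. This proves the claim.

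The negative class is symmetric. If $n_+$ and $n_-$ are the class counts, (1) gives
$$\mathbb E M_n\le2\,\mathbb E\left(\sqrt{n_+}+\sqrt{n_-}\right)\le\sqrt{8n}.$$

*Lower bound for DS.* Take $\theta=0$ and
$$X_t=\pm(4n)^{-\lceil n^3(1-U_t)\rceil},$$
where $U_t$ is uniform on $(0,1)$ and the sign is fair and independent. The first $n$ magnitudes are distinct except with probability at most $1/n$.

Call an instance *lost* if it joins a prototype that already has a member of at least the same magnitude. We first show that
$$\mathbb E(\text{number of lost instances})\le\mathbb E M_n+1 .\tag{5}$$

Suppose that the first $t\ge2$ magnitudes are distinct, and put $x=|X_t|$. The *level* of a prototype is the largest magnitude among its members. The magnitude of the prototype is between $1/n$ times its level and its level. So prototypes of level below $x$ are within $2x$ of $X_t$, while those of level above $x$ are at least $3x$ away.

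Hence $X_t$ can be lost only when every level exceeds $x$. In that case, the prototype of least level has some magnitude $y\ge4x$, and all others have magnitude at least $4y$. It wins whatever the sign of $X_t$. One sign makes $X_t$ lost, and the other causes a mistake. The signs are equally likely, and runs with a repeated magnitude contribute at most 1 to the expectation. This proves (5).

Now fix integers $G>Q\ge1$. Plot the points $(t/n,U_t)$ in a $G\times G$ grid on the unit square. For each sign, a cell contains a binomial number of points with mean asymptotic to $n/(2G^2)$. By (1), their longest decreasing subsequence has expected length $(1+o(1))\sqrt{2n}/G$.

Choose $Q$ disjoint descending diagonals of the grid, each with at least $G-Q$ cells. Concatenating along them gives $Q$ disjoint decreasing subsequences for each sign. Their total length $\Sigma$ satisfies
$$\mathbb E\Sigma\ge(1-o(1))\,Q\,(1-Q/G)\sqrt{8n}.$$

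The members of a prototype that are not lost have strictly increasing magnitudes. Each subsequence contains at most one of them, and a prototype has only one sign. So $\Sigma$ is at most $QM_n$ plus the number of lost instances. By (5),
$$(Q+1)\,\mathbb E M_n+1\ge(1-o(1))\,Q\,(1-Q/G)\sqrt{8n}.$$
Let $n$, then $G$, then $Q$ tend to infinity.

*Upper bound for IB2.* The saved positive instances $x_1,x_2,\ldots$ decrease. Let $u_j$ be the probability of $(\theta,x_j)$, with $x_0=\infty$, and put $u_j=0$ if no $j$th instance is saved. Once $x_j$ is saved, the misclassified positive points always form an initial segment of $(\theta,x_j)$.

Given the past and the step at which it is saved, $x_{j+1}$ is a draw from the distribution restricted to such a segment. An independent draw from that segment is smaller with probability at most $1/2$. Hence $\mathbb E u_j\le2^{-j}$.

For $j=\lceil\log_2n\rceil$, the expected number of positive instances saved after $x_j$ is at most $n\,\mathbb E u_j\le1$. The negative class is symmetric, which gives the bound. ∎

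## 5. Discussion and summary

### 5.1. Limitations

Our theorems bound the error averaged over time. They do not show that the error of the classifier held at step $n$ itself tends to zero. We do not claim that the exponents in Theorem 1 are optimal, and the $\delta$ in Theorem 2 is very small and depends on the dimension. The distribution in the lower bound of Theorem 3 depends on $n$ and is far from uniform. Finally, we use a fixed Euclidean distance, without renormalization of attributes or missing values.

### 5.2. Summary and future directions

Instance averaging has a vanishing mistake rate on every noise-free concept under every distribution on $\mathbb R^d$, and this behavior is stable under small amounts of noise. Its worst-case cost appears already for thresholds, where it needs about $\sqrt{8n}$ prototypes and IB2 needs $O(\log n)$. This gives a reason to prefer IB2 that is unrelated to mislabeled averages.

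It remains open whether the final classifier converges, and whether averaging matches the learning rate of IB2 when the density and the concept boundary are smooth.
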